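# The Exact Mean Square Error of Stochastic Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Grazzi, Pontil and Salzo (2021) bounded the mean square error of stochastic implicit differentiation (SID) for bilevel problems whose lower level is a contraction in expectation. Later work removed the constant term of their bound and reached the order $1/n$ in the number of samples. We determine the best possible error. Under the original assumptions, the minimax mean square error is $(1+o(1))S^2/n$ for an explicit constant $S$, and SID attains it with a suitable solver. When the sample Jacobians are also Lipschitz and have bounded noise, a single-loop version attains the efficiency bound of each regular instance. In one pass over $n$ i.i.d. examples, it computes the hypergradient of the corresponding empirical problem with mean square error $O(\log n/n^2)$, where the earlier guarantee is $O(1/n)$. We prove that this rate is optimal, including the logarithm. The upper bounds rest on a fixed-point iteration whose step sizes first decrease and then increase.

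## 1 Introduction

We consider the bilevel problem

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda),\qquad w(\lambda)=\Phi(w(\lambda),\lambda),\qquad \Phi(w,\lambda)=\mathbb E[\hat\Phi(w,\lambda,\zeta)], \tag{1}
$$

where $w\in\mathbb R^d$, $\Lambda\subseteq\mathbb R^m$, and $\Phi(\cdot,\lambda)$ is a contraction. In hyperparameter optimization, $\hat\Phi$ is a gradient step on one training example and $E$ is a validation loss. Our question is how accurately $\nabla f(\lambda)$ can be computed from $n$ samples of $\zeta$.

The main theorem of Grazzi et al. (2021, Theorem 3.4) bounds the mean square error (MSE) of SID in terms of the errors of two solvers. With their solvers it gives a constant plus $O(1/n)$. Grazzi et al. (2023) removed the constant by using a minibatch. These results leave open the smallest achievable error, both in the worst case and on a given problem. Our contributions are the following.

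- **Exact minimax error.** We sharpen the solver-agnostic bound (Theorem 3.1). Under the original assumptions we show that the minimax MSE is asymptotic to $S^2/n$, with $S$ given in (3) (Theorem 3.3).
- **A more accurate solver.** We give a one-pass fixed-point iteration whose residual is within $O(\sqrt{\log n}/n)$ of the average noise at the solution (Theorem 4.1). It needs only two moments and no differentiability.
- **Instance optimality.** With more regular samples, running this solver on both subproblems at once attains the local asymptotic minimax bound (Theorem 5.2).
- **The optimal rate for one epoch.** The same method approximates the hypergradient of the empirical problem with MSE $O(\log n/n^2)$. No one-pass method making at most $m/3$ queries per example has a better rate (Theorems 6.1 and 6.2).

The proofs are in the supplementary material.

**Related Work.** SID is a stochastic version of the method of Pedregosa (2016). The closest results are those of Grazzi et al. (2021, 2023) and the nonsmooth extension of Grazzi et al. (2024). Arbel and Mairal (2022), Dagréou et al. (2022) and Pan and Yang (2026) study a different task, that of finding a stationary point of $f$. We borrow from Dagréou et al. the idea of updating the two subproblems together. El Khoury et al. (2026) construct semiparametrically efficient hypergradient estimators for conditional-moment problems by debiasing a plug-in estimator.

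For single-level problems, efficient stochastic approximation goes back to Polyak and Juditsky (1992), and Frostig et al. (2015) matched the risk of the empirical minimizer in one pass. Our recursion is that of ROOT-SGD and ROOT-SA (Li et al., 2022; Mou et al., 2022), which is closely related to STORM (Cutkosky and Orabona, 2019). What we add is the step-size schedule and its analysis. In these works, and in Sheshukova et al. (2025), the distance from the output to its linear term is, to our knowledge, controlled at order $n^{-3/4}$ at best. Reducing it to $\sqrt{\log n}/n$ is what yields the one-epoch rate.

Corollary 4.2 uses the stability arguments of Bousquet and Elisseeff (2002) and Feldman and Vondrák (2018). Theorem 6.2 uses rotational invariance, as is customary for matrix-vector queries (Simchowitz et al., 2018).

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm. We put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\mathbb V[X]=\|X-\mathbb EX\|_2^2$. Subscripts $1$ and $2$ on $\nabla$ and $\partial$ refer to $w$ and $\lambda$. The value of $\lambda$ is fixed and usually omitted. We write $X_n=O_2(a_n)$ if $\|X_n\|_2\le Ca_n$. Unless stated otherwise, $C$ depends only on the constants in the assumptions, and not on $d$, $m$ or $n$.

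| Symbol | Meaning |
|---|---|
| $w^*$ | the fixed point $w(\lambda)$ |
| $\kappa=1/(1-q)$ | condition number of the contraction |
| $R=\kappa L_E$ | bound on the solution of the linear system |
| $\Pi$ | projection onto the ball $\{\lVert v\rVert\le R\}$ |
| $\ell_n$ | the rate $\sqrt{\log n}/n$ |

## 2 Stochastic Hypergradient Estimation

The first two assumptions are those of Grazzi et al. (2021), written at the given $\lambda$.

**Assumption 1.** The maps $\Phi$ and $E$ are differentiable, and the following hold for $j=1,2$.

1. $\|\partial_1\Phi(w)\|\le q<1$ for all $w$.
2. $\partial_j\Phi$ is $\nu_j$-Lipschitz in $w$.
3. $\nabla_jE$ is $\mu_j$-Lipschitz in $w$.
4. $E$ is $L_E$-Lipschitz in $w$.

The hypergradient is $\nabla f=G(w^*)$, where

$$
G(w)=\nabla_2E(w)+\partial_2\Phi(w)^\top v(w),\qquad v(w)=(I-\partial_1\Phi(w)^\top)^{-1}\nabla_1E(w). \tag{2}
$$

We have $\|v(w)\|\le R$, and we write $v^*=v(w^*)$.

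**Assumption 2.** The map $\hat\Phi$ is measurable, and differentiable in $(w,\lambda)$. For every $w$:

1. $\hat\Phi(w,\zeta)$ and $\partial_j\hat\Phi(w,\zeta)$ are square integrable, with means $\Phi(w)$ and $\partial_j\Phi(w)$.
2. $\|\partial_1\hat\Phi(w,\zeta)\|\le\tilde L$ for every value of $\zeta$.
3. $\mathbb V[\partial_2\hat\Phi(w,\zeta)]\le m_2$.

We also name bounds on three quantities that are automatically finite:

$$
\|w^*\|\le D,\qquad \|\partial_2\Phi(w^*)\|\le L_\Phi,\qquad \mathbb V[\hat\Phi(w^*,\zeta)]\le m_0 .
$$

All the constants are upper bounds. We take them positive and with $\tilde L\ge\sqrt q$, which can be arranged by enlarging them. Let $\mathcal P$ be the class of all problems, in any dimensions, with these constants. Define

$$
c=\mu_2+\kappa(\mu_1L_\Phi+\nu_2L_E)+\kappa^2\nu_1L_EL_\Phi ,
$$

which is the constant $c_{1,\lambda}$ of Grazzi et al. (2021), and

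$$
S=\underbrace{c\,\kappa\sqrt{m_0}}_{S_1}+\underbrace{\kappa^2L_EL_\Phi\sqrt{\tilde L^2-q^2}}_{S_2}+\underbrace{\kappa L_E\sqrt{m_2}}_{S_3}. \tag{3}
$$

> **Algorithm 1: SID with a minibatch** (Grazzi et al., 2021, 2023)
>
> 1. Approximate $w^*$ by $w_t$, using $t$ samples.
> 2. Approximate $v(w_t)$ by $v_k(w_t)$, using $k$ new samples.
> 3. With $J$ new samples $\zeta'_1,\dots,\zeta'_J$, return
> $$\hat\nabla f=\nabla_2E(w_t)+\frac1J\sum_{i=1}^J\partial_2\hat\Phi(w_t,\zeta'_i)^\top v_k(w_t).$$

## 3 Exact Mean Square Error for SID

Write $\mathrm{MSE}=\mathbb E\|\hat\nabla f-\nabla f\|^2$. We begin with a bound for arbitrary solvers. It separates the bias of the linear solver from its total error.

**Assumption 3.** The three steps of Algorithm 1 use independent randomness, and for every $w$,

$$
\|w_t-w^*\|_2^2\le\rho(t),\qquad \|v_k(w)-v(w)\|_2^2\le\sigma(k),\qquad \|\mathbb Ev_k(w)-v(w)\|\le b(k).
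$$

The last condition is no restriction, since $b=\sqrt\sigma$ is always admissible.

**Theorem 3.1.** *Let Assumptions 1–3 hold and set $L_t=L_\Phi+\nu_2\sqrt{\rho(t)}$. Then*

$$
\mathrm{MSE}\le c^2\rho(t)+L_t^2\sigma(k)+2cL_t\sqrt{\rho(t)}\,b(k)+\frac{m_2}{J}\Big(R+\sqrt{\sigma(k)}\Big)^2. \tag{4}
$$

For $J=1$ and $b=\sqrt\sigma$, the right-hand side is at most

$$
2m_2R^2+3c^2\rho+(3L_\Phi^2+2m_2)\sigma+3\nu_2^2\rho\sigma .
$$

This implies Theorem 3.4 of Grazzi et al. (2021), which has $6,8,8$ in place of $3,3,3$.

Next, let $\mathfrak M_n=\inf\sup_{\mathcal P}\mathrm{MSE}$. The infimum is over all estimators that know the functions $E$ and $\hat\Phi$ and observe $n$ independent copies of $\zeta$. They do not know the law of $\zeta$, and their computation is unrestricted.

**Theorem 3.2.** *We have $\liminf_{n\to\infty}n\,\mathfrak M_n\ge S^2$. This holds already for $d=m=1$.*

Together with the solvers of Section 5, these two results give our main theorem.

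**Theorem 3.3 (Exact MSE for SID).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with the solvers of Theorem 5.1 and*

$$
t=\lfloor nS_1/S\rfloor,\qquad k=\lfloor nS_2/S\rfloor,\qquad J=\lfloor nS_3/S\rfloor .
$$

*It uses at most $n$ samples. Whenever $t,k\ge\lceil4\kappa+144\kappa^2\tilde L^2\rceil$ and $J\ge1$,*

$$
\mathrm{MSE}\le\frac{S^2}{n}\Big(1+C\sqrt{\frac{\log n}{n}}\Big). \tag{5}
$$

*Consequently $\lim_{n\to\infty}n\,\mathfrak M_n=S^2$.*

Thus no estimator can improve the leading term of (5), even by a constant factor.

To see the role of conditioning, let $q\to1$ with $\tilde L>1$ and the other constants fixed. Then $S^2\asymp\kappa^6$. The proof shows that (5) holds with $C=O(\kappa^2)$ when $n/\log n\ge\kappa^4$. The trivial estimate $\nabla_2E(0)$ has squared error $O(\kappa^2)$, so $S^2/n$ is informative only for $n\gtrsim\kappa^4$. The leading term of (5) therefore dominates on this whole range, up to a logarithm.

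## 4 Stochastic Fixed-Point Iterations

This section is independent of the bilevel setting, and $\|\cdot\|$ may be any norm induced by an inner product. Let $T(z)=\mathbb E\hat T(z,\zeta)$ and $\varepsilon(z,\zeta)=\hat T(z,\zeta)-T(z)$.

**Assumption 4.** The map $T$ is $(1-\gamma)$-Lipschitz with $0<\gamma\le1$. With $z^*$ its fixed point,

$$
\|\varepsilon(z^*,\zeta)\|_2\le s,\qquad \|\varepsilon(z,\zeta)-\varepsilon(z',\zeta)\|_2\le L\|z-z'\|\quad\text{for all }z,z'.
$$

Set $\tau=\lceil4/\gamma+144L^2/\gamma^2\rceil$. For a horizon $n\ge\tau$ define

$$
u_t=\min\{t,\ n+\tau-t\},\qquad \alpha_t=\begin{cases}0,&t<\tau,\\ 4/(\gamma u_t),&t\ge\tau.\end{cases}
$$

Let $\hat r(z,\zeta)=\hat T(z,\zeta)-z$. Starting from a given $z_0$ and $H_0=0$, iterate for $t=0,\dots,n-1$:

$$
\begin{aligned}
z_{t+1}&=z_t+\frac{\alpha_t}{t+1}H_t,\\
H_{t+1}&=H_t+(t+1)\,\hat r(z_{t+1},\zeta_{t+1})-t\,\hat r(z_t,\zeta_{t+1}).
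\end{aligned} \tag{6}
$$

If the value of another mean $F(z)=\mathbb E\hat F(z,\zeta)$ is wanted, we also carry along

$$
Y_0=0,\qquad Y_{t+1}=Y_t+(t+1)\hat F(z_{t+1},\zeta_{t+1})-t\,\hat F(z_t,\zeta_{t+1}). \tag{7}
$$

The intuition for the schedule is as follows. Large steps add noise to $H_t$. Small steps make $z_t$ lag behind the latest samples, but this lag matters only at the end. We therefore keep the steps small in the middle of the run and let them grow as the horizon approaches.

**Theorem 4.1.** *Let Assumption 4 hold and put $B=2s+2\sqrt\tau\,\|T(z_0)-z_0\|$. Then*

$$
\Big\|z_n-T(z_n)-\frac1n\sum_{i=1}^n\varepsilon(z^*,\zeta_i)\Big\|_2\le2B\sqrt\tau\,\ell_n . \tag{8}
$$

*If $\eta=\hat F-F$ satisfies $\|\eta(z,\zeta)-\eta(z',\zeta)\|_2\le L'\|z-z'\|$ for all $z,z'$, then also*

$$
\Big\|\frac{Y_n}n-F(z_n)-\frac1n\sum_{i=1}^n\eta(z^*,\zeta_i)\Big\|_2\le\frac{9L'B}{\gamma}\,\ell_n . \tag{9}
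$$

The next result lets us evaluate the past samples at $z_n$, although $z_n$ depends on them.

**Corollary 4.2.** *In the same setting, let $N(z,\zeta)$ have mean zero for every $z$, and be $L'$-Lipschitz in $z$ for every $\zeta$. Then*

$$
\Big\|\frac1n\sum_{i=1}^n\big[N(z_n,\zeta_i)-N(z^*,\zeta_i)\big]\Big\|_2\le\frac{L'}\gamma\Big(2B\sqrt\tau\,\ell_n+\frac{3s}n\Big).
$$

## 5 Solving the Subproblems in SID

We first solve the subproblems one after the other. Run (6) from zero with $\gamma=1/\kappa$ and $L=\tilde L$. The map $\hat\Phi$ with horizon $t$ gives $w_t$. The map $v\mapsto\partial_1\hat\Phi(w,\zeta)^\top v+\nabla_1E(w)$ with horizon $k$ gives $v_k(w)$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, let $t,k\ge\tau$, and put $s_v=R\sqrt{\tilde L^2-q^2}$. Then Assumption 3 holds with*

$$
\begin{aligned}
\sqrt{\rho(t)}&=\kappa\sqrt{m_0/t}+4\kappa\big(\sqrt{m_0}+2D\sqrt\tau\big)\sqrt\tau\,\ell_t,\\
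b(k)&=4\kappa\big(s_v+L_E\sqrt\tau\big)\sqrt\tau\,\ell_k,\\
\sqrt{\sigma(k)}&=\kappa s_v/\sqrt k+b(k).
\end{aligned}
$$

By Theorem 3.3, dividing the samples among the three steps costs nothing in the worst case. On a particular problem it can be wasteful. Under the next assumption, every sample can serve all three steps.

**Assumption 5.** There is $M>0$ such that, for every value of $\zeta$, both Jacobians $\partial_j\hat\Phi(\cdot,\zeta)$ are $M$-Lipschitz, and $\|\partial_2\hat\Phi(w,\zeta)-\partial_2\Phi(w)\|\le M$ for all $w$.

> **Algorithm 2: Single-loop SID**
>
> For $z=(w,v)$ define
> $$\hat T(z,\zeta)=\big(\hat\Phi(w,\zeta),\ \partial_1\hat\Phi(w,\zeta)^\top\Pi v+\nabla_1E(w)\big),$$
> $$\hat F(z,\zeta)=\partial_2\hat\Phi(w,\zeta)^\top\Pi v+\nabla_2E(w).$$
> Run (6)–(7) for $n\ge\tau$ steps with $z_0=0$, $\gamma=1/(2\kappa)$ and $L=\tilde L+1$. Return $g_n=Y_n/n$.

The method stores $O(d+m)$ numbers, and of the problem constants it uses only $q$, $\tilde L$ and $L_E$. Its noise at the solution is $\xi=(\xi^1,\xi^2,\xi^3)$, where

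$$
\xi^1=\hat\Phi(w^*,\zeta)-w^*,\qquad \xi^{j+1}=\big(\partial_j\hat\Phi(w^*,\zeta)-\partial_j\Phi(w^*)\big)^\top v^*\quad(j=1,2).
$$

Call the problem *regular* if $G$ is differentiable at $w^*$ and $\|v^*\|<R$. The second condition holds after any enlargement of $L_E$. For a regular problem let $A=\partial_1\Phi(w^*)$ and $W=(I-A)^{-1}\partial_2\Phi(w^*)$, and define

$$
\psi(\zeta)=G'(w^*)(I-A)^{-1}\xi^1+W^\top\xi^2+\xi^3,\qquad \Sigma=\mathbb E\|\psi\|^2 .
$$

**Theorem 5.2 (Instance optimality).** *Let Assumptions 1, 2 and 5 hold.*

*(i) We have $\|g_n-\nabla f\|_2\le S/\sqrt n+C\ell_n$.*

*(ii) If the problem is regular, then*

$$
\Big\|g_n-\nabla f-\frac1n\sum_{i=1}^n\psi(\zeta_i)\Big\|_2=o(n^{-1/2}),\qquad\text{and so}\qquad n\,\mathbb E\|g_n-\nabla f\|^2\to\Sigma .
$$

*Suppose in addition that $\mathbb E\|\xi^1\|^4<\infty$ and that the first-order Taylor remainder of $G$ at $w^*$ is $O(\|w-w^*\|^2)$. Then $o(n^{-1/2})$ improves to $O(\ell_n)$, with a problem-dependent constant.*

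*(iii) Let the problem be regular, let $P$ be the law of $\zeta$, and let $\delta>0$. There is a bounded, centered, vector-valued function $h$ such that every sequence of estimators $\tilde g_n$ satisfies*

$$
\sup_{K>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta\|\le K/\sqrt n}n\,\mathbb E_\theta\|\tilde g_n-\nabla f_\theta\|^2\ge\Sigma-\delta .
$$

*Here the samples have law $P_\theta=(1+\theta^\top h)P$, and $\nabla f_\theta$ is given by (2), with $\hat\Phi$ and its Jacobians averaged under $P_\theta$.*

## 6 One Epoch on a Training Set

The motivating application of SID is empirical risk minimization, where the target is the hypergradient of the training problem itself. Let $\zeta_1,\dots,\zeta_n$ be an i.i.d. training set. Let $\nabla f_n$ be the hypergradient of (1) with $\Phi$ replaced by

$$
\Phi_n=\frac1n\sum_{i=1}^n\hat\Phi(\cdot,\cdot,\zeta_i).
$$

Let $\Omega_n$ be the event that $\Phi_n$ is a $q$-contraction and that $\|\partial_2\Phi_n\|\le L_\Phi$ at its fixed point. For a budget of one epoch, the bounds of Grazzi et al. (2021, 2023) give at best an MSE of order $1/n$.

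**Theorem 6.1 (One epoch).** *Let Assumptions 1, 2 and 5 hold. Algorithm 2, run once through the training set, satisfies*

$$
\mathbb E\big[\|g_n-\nabla f_n\|^2\,\mathbf 1_{\Omega_n}\big]\le C\,\frac{\log n}{n^2}.
$$

**Example.** Consider the regularized logistic regression model of Grazzi et al. (2021). Let $\varphi$ be the logistic loss, let $\|x\|\le X$ and $y=\pm1$, and let $E$ be the validation loss. Take

$$
\hat\Phi(w,\lambda,(x,y))=w-a\big(\varphi'(yx^\top w)\,yx+\operatorname{diag}(\lambda)w\big),
$$

where the step $a=1/(X^2/4+\lambda_{\max})$ is held fixed when differentiating. Every sample map is a contraction with $q=1-a\lambda_{\min}$. The Jacobian $\partial_2\hat\Phi=-a\operatorname{diag}(w)$ is deterministic, and $\varphi'''$ is bounded. Every population or empirical fixed point has norm at most $X/\lambda_{\min}$. So the assumptions hold, and $\Omega_n$ is the sure event for $L_\Phi=aX/\lambda_{\min}$.

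We now show that the rate cannot be improved. A *one-pass method with $p$ queries* visits the examples in order and never returns to one. At $\zeta_t$ it makes at most $p$ adaptive queries. A query returns either a value of $\hat\Phi(\cdot,\cdot,\zeta_t)$, or the product of one of its Jacobians or their transposes with a vector. Memory, computation and randomization are unrestricted. Algorithm 2 has $p=6$.

**Theorem 6.2.** *Let $m\ge3p$ and $d=m+1$. Take $q=1/2$ and all the other constants equal to $1$. For every $n$ and every one-pass method with $p$ queries, there is a problem satisfying Assumptions 1, 2 and 5, with $\Omega_n$ sure, on which the output $\tilde g$ satisfies*

$$
\mathbb E\|\tilde g-\nabla f_n\|^2\ge\frac{\log(n/6)}{192\,n^2}.
$$

The restriction to one pass matters, because methods that revisit the data can converge linearly to $\nabla f_n$.

## 7 Conclusions and Future Work

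We found the exact asymptotic minimax error of hypergradient estimation under the assumptions of Grazzi et al. (2021). With more regular samples, one single-loop method attains both the efficiency bound of each regular instance and the optimal one-epoch rate $\log n/n^2$.

Our exact constants count samples, and the solver evaluates each sample at two points. It also needs the horizon in advance. Theorem 6.1 averages over an i.i.d. training set, and we have not proved it for a fixed dataset read in random order. The exact minimax constant for $\tilde L<\sqrt q$ is also left open.

---

# Supplementary Material

Appendix A contains the proofs, grouped by section. Appendix B states the one external theorem that we use.

## A Main Proofs

For a triple $(w,v,g)$, define its residual $\mathbf r=(r_1,r_2,r_3)$ by

$$
\begin{aligned}
r_1&=w-\Phi(w),\\
r_2&=v-\partial_1\Phi(w)^\top\Pi v-\nabla_1E(w),\\
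r_3&=g-\partial_2\Phi(w)^\top\Pi v-\nabla_2E(w).
\end{aligned}
$$

**Lemma A.1.** *Under Assumption 1,*

$$
\begin{aligned}
\|w-w^*\|&\le\kappa\|r_1\|,\\
\|v-v^*\|&\le\kappa\|r_2\|+\kappa(\mu_1+\nu_1R)\|w-w^*\|,\\
\|g-\nabla f\|&\le c\|w-w^*\|+\kappa L_\Phi\|r_2\|+\|r_3\|.
\end{aligned}
$$

*In particular, $\|G(w)-\nabla f\|\le c\|w-w^*\|$.*

*Proof.* The first bound follows from $\|w-w^*\|\le\|r_1\|+q\|w-w^*\|$. For $j=1,2$ write

$$
\partial_j\Phi(w)^\top\Pi v-\partial_j\Phi(w^*)^\top v^*=\partial_j\Phi(w^*)^\top(\Pi v-v^*)+\big(\partial_j\Phi(w)-\partial_j\Phi(w^*)\big)^\top\Pi v .
$$

Since $\|\Pi v-v^*\|\le\|v-v^*\|$ and $\|\Pi v\|\le R$, we get

$$
\begin{aligned}
\|v-v^*\|&\le\|r_2\|+q\|v-v^*\|+(\mu_1+\nu_1R)\|w-w^*\|,\\
\|g-\nabla f\|&\le\|r_3\|+L_\Phi\|v-v^*\|+(\mu_2+\nu_2R)\|w-w^*\|.
\end{aligned}
$$

The other two bounds follow, because $c=\mu_2+\nu_2R+\kappa L_\Phi(\mu_1+\nu_1R)$. For the last claim, the triple $(w,v(w),G(w))$ has $r_2=r_3=0$. ∎

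**Lemma A.2.** *Under Assumptions 1 and 2, $\mathbb V[\partial_1\hat\Phi(w,\zeta)^\top v(w)]\le R^2(\tilde L^2-q^2)$ for every $w$.*

*Proof.* Let $x=\|v(w)\|\le R$. The mean of the random vector is $v(w)-\nabla_1E(w)$, whose norm is at least $(x-L_E)_+$. The variance is therefore at most $\tilde L^2x^2-(x-L_E)_+^2$.

This function of $x$ is increasing on $[0,L_E]$. On $[L_E,R]$ its derivative is at least $2(L_E-(1-q)x)\ge0$, because $\tilde L^2\ge q$. Its maximum is thus attained at $x=R$, where $R-L_E=qR$. ∎

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** Write $v_k=v_k(w_t)$ and decompose $\hat\nabla f-\nabla f=e_1+e_2+e_3$, where

$$
\begin{aligned}
e_1&=G(w_t)-\nabla f,\\
e_2&=\partial_2\Phi(w_t)^\top\big(v_k-v(w_t)\big),\\
e_3&=\frac1J\sum_{i=1}^J\big(\partial_2\hat\Phi(w_t,\zeta_i')-\partial_2\Phi(w_t)\big)^\top v_k .
\end{aligned}
$$

Given $(w_t,v_k)$, the term $e_3$ is an average of independent centered vectors. Hence it is orthogonal to $e_1+e_2$ in $L^2$, and

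$$
\|e_3\|_2^2\le\frac{m_2}J\|v_k\|_2^2\le\frac{m_2}J(R+\sqrt\sigma)^2 .
$$

Put $x=\|w_t-w^*\|$. Then $\|e_1\|\le cx$ by Lemma A.1, and $\|\partial_2\Phi(w_t)\|\le L_\Phi+\nu_2x$. Therefore

$$
\mathbb E\big[\|e_1+e_2\|^2\mid w_t\big]\le c^2x^2+2cx(L_\Phi+\nu_2x)\,b+(L_\Phi+\nu_2x)^2\sigma .
$$

Take expectations and use the Cauchy–Schwarz inequality, with $\|x\|_2\le\sqrt\rho$ and $\|L_\Phi+\nu_2x\|_2\le L_t$. ∎

**Proof of Theorem 3.2.** Choose positive $q',\tilde L',L_E',L_\Phi',m_0',m_2'$ strictly below the corresponding constants, with $q'<\tilde L'$. Let $\kappa',c',S'$ be computed from them. Put

$$
s_0=\sqrt{m_0'},\qquad s_1=\sqrt{\tilde L'^2-q'^2},\qquad s_2=\sqrt{m_2'}.
$$

For $\varrho>0$ let $U(w)=\varrho^2(1-\cos(w/\varrho))$. Then $|U'|\le\varrho$ and $|U''|\le1$, while $U(0)=U'(0)=0$ and $U''(0)=1$. Consider, at $\lambda=0$,

$$
\begin{aligned}
\hat\Phi(w,\lambda,\zeta)&=q'w+\nu_1U(w)+\lambda(L_\Phi'+\nu_2w)+\zeta(s_0+s_1w+s_2\lambda),\\
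E(w,\lambda)&=L_E'w+\mu_1U(w)+\mu_2\lambda w .
\end{aligned}
$$

Let $P$ be the centered law on the two points $(\pm\tilde L'-q')/s_1$. Its variance is $1$, so $P_\theta=(1+\theta\zeta)P$ has mean $\theta$.

We check that these problems belong to $\mathcal P$. The four Lipschitz conditions on the derivatives are immediate. Moreover,

$$
|\partial_1\hat\Phi|\le\tilde L'+\nu_1\varrho,\qquad |\partial_1\Phi|\le q'+\nu_1\varrho+s_1|\theta|,\qquad |\nabla_1E|\le L_E'+\mu_1\varrho .
$$

These are below $\tilde L$, $q$ and $L_E$ for a fixed small $\varrho$ and all $\theta$ near zero. By the implicit function theorem, the fixed point $w_\theta$ is smooth in $\theta$, vanishes at $\theta=0$, and has derivative $\kappa's_0$ there. The bounds involving $D,L_\Phi,m_0,m_2$ are strict at $\theta=0$, so they hold nearby.

The hypergradient is

$$
g(\theta)=\mu_2w_\theta+\frac{(L_\Phi'+\nu_2w_\theta+s_2\theta)\,(L_E'+\mu_1U'(w_\theta))}{1-q'-\nu_1U'(w_\theta)-s_1\theta}.
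$$

Its derivative at zero is

$$
c'\kappa's_0+\kappa'^2L_E'L_\Phi's_1+\kappa'L_E's_2=S'.
$$

Apply Lemma B.1 with $h=\zeta$ to estimators whose worst-case risk is within $n^{-2}$ of $\mathfrak M_n$. This gives $\liminf n\,\mathfrak M_n\ge S'^2$. Now let the primed constants increase to the original ones. ∎

**Proof of Theorem 3.3.** All of $t,k,J$ are of order $n$. By Theorem 5.1,

$$
c\sqrt\rho=\frac{S_1}{\sqrt t}+O(\ell_n),\qquad L_t\sqrt\sigma=\frac{S_2}{\sqrt k}+O(\ell_n),\qquad b=O(\ell_n),\qquad \sqrt\sigma=O(n^{-1/2}).
$$

Substituting in (4) gives

$$
\mathrm{MSE}\le\frac{S_1^2}t+\frac{S_2^2}k+\frac{S_3^2}J+O\Big(\frac{\ell_n}{\sqrt n}\Big)=\frac{S^2}n+O\Big(\frac{\ell_n}{\sqrt n}\Big),
$$

uniformly over $\mathcal P$. This is (5), and Theorem 3.2 then gives the limit.

For the comment after the theorem, put $e=\kappa^2\sqrt{\log n/n}\le1$. In that regime $\tau\asymp\kappa^2$, $t\asymp n$, $k\asymp n/\kappa$ and $J\asymp n/\kappa^2$. By Theorem 5.1, the first, second and fourth terms of (4) equal $(1+O(e))S_iS/n$ for $i=1,2,3$ respectively. Also $b=O(\kappa^4\ell_n)$, so the third term is $O(eS^2/n)$. ∎

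### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Put $r(z)=T(z)-z$, so that $\|z-z^*\|\le\|r(z)\|/\gamma$. The definitions give

$$
L/\gamma\le\sqrt\tau/12,\qquad \alpha_t\le1,\qquad u_t\ge\tau\ge4\ \text{ for }\tau\le t\le n .
$$

*Step 1: two recursions.* Write $\varepsilon_t=\varepsilon(\cdot,\zeta_t)$ and $X_t=H_t-t\,r(z_t)$. By (6),

$$
d_{t+1}:=X_{t+1}-X_t=\varepsilon_{t+1}(z_t)+(t+1)\big(\varepsilon_{t+1}(z_{t+1})-\varepsilon_{t+1}(z_t)\big).
$$

Both $z_t$ and $z_{t+1}$ are functions of $\zeta_1,\dots,\zeta_t$, so $(X_t)$ is a martingale. Since $(t+1)(z_{t+1}-z_t)=\alpha_tH_t$,

$$
\|d_{t+1}-\varepsilon_{t+1}(z^*)\|_2\le La_t,\qquad\text{where } a_t:=\|z_t-z^*\|_2+\alpha_t\|H_t\|_2 . \tag{10}
$$

Next, (6) can be written as

$$
H_{t+1}=(1-\alpha_t)H_t+(t+1)\big(T(z_{t+1})-T(z_t)\big)+r(z_t)+d_{t+1}.
$$

The second term has norm at most $(1-\gamma)\alpha_t\|H_t\|$. The last term is orthogonal in $L^2$ to the others. Hence

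$$
\|H_{t+1}\|_2^2\le\big((1-\gamma\alpha_t)\|H_t\|_2+\|r(z_t)\|_2\big)^2+\|d_{t+1}\|_2^2 . \tag{11}
$$

*Step 2: induction.* We claim that

$$
\|X_t\|_2\le B\sqrt t,\qquad \|H_t\|_2\le B\sqrt{u_t}\qquad(\tau\le t\le n). \tag{12}
$$

We have $z_0=\dots=z_\tau$. So for $t<\tau$,

$$
a_t\le\|r(z_0)\|/\gamma,\qquad \|d_{t+1}\|_2\le s+\sqrt\tau\,\|r(z_0)\|.
$$

It follows that $\|X_\tau\|_2\le\sqrt\tau\,(s+\sqrt\tau\|r(z_0)\|)$ and $\|H_\tau\|_2\le\|X_\tau\|_2+\tau\|r(z_0)\|\le B\sqrt\tau$. As $u_\tau=\tau$, the claim holds at $t=\tau$.

Suppose it holds at some $t<n$, and write $u=u_t\le t$. From $r(z_t)=(H_t-X_t)/t$ we get

$$
\|r(z_t)\|_2\le\frac{2B}{\sqrt u},\qquad a_t\le\frac{6B}{\gamma\sqrt u}. \tag{13}
$$

Thus $La_t\le B/2$, and (10) gives $\|d_{t+1}\|_2\le s+B/2\le B$. This proves the bound on $X_{t+1}$. By (11),

$$
\|H_{t+1}\|_2^2\le B^2\Big(\sqrt u-\frac2{\sqrt u}\Big)^2+B^2=B^2\Big(u-3+\frac4u\Big)\le B^2(u-1)\le B^2u_{t+1}.
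$$

This proves (12).

*Step 3: conclusion.* For $t<\tau$ we have $a_t\le B/(2\gamma\sqrt\tau)$. For $t\ge\tau$, the sequence $u_t$ takes each integer value in $[\tau,n]$ at most twice. With (13), this gives

$$
\sum_{t=0}^{n-1}a_t^2\le\frac{B^2}{\gamma^2}\Big(\frac14+72\log n\Big)\le\frac{81B^2}{\gamma^2}\log n . \tag{14}
$$

Now $n(z_n-T(z_n))=X_n-H_n$ and $u_n=\tau$. The vectors $d_t-\varepsilon_t(z^*)$ are martingale differences. By (10), (12) and (14),

$$
\Big\|n(z_n-T(z_n))-\sum_{t=1}^n\varepsilon_t(z^*)\Big\|_2\le\frac{9LB}\gamma\sqrt{\log n}+B\sqrt\tau\le2B\sqrt{\tau\log n}.
$$

This is (8).

Finally, $Y_t-tF(z_t)-\sum_{i\le t}\eta(z^*,\zeta_i)$ is a martingale. By the calculation leading to (10), its increment from $t$ to $t+1$ has $L^2$ norm at most $L'a_t$. So (14) gives (9). ∎

**Proof of Corollary 4.2.** After subtracting $N(z^*,\zeta)$, we may assume that $N(z^*,\zeta)=0$. Let $Z(e)$ be the solution of $z=T(z)+e$. The map $Z$ is $1/\gamma$-Lipschitz, and $Z(0)=z^*$. Put

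$$
e_i=\varepsilon(z^*,\zeta_i)/n,\qquad e=\sum_{i=1}^ne_i,\qquad z^\circ=Z(e).
$$

Since $z_n=Z(z_n-T(z_n))$, inequality (8) gives $\|z_n-z^\circ\|_2\le2B\sqrt\tau\,\ell_n/\gamma$. It remains to prove that $\|\sum_iN(z^\circ,\zeta_i)\|_2\le3L's/\gamma$.

Define $N_i=N(Z(e-e_i),\zeta_i)$ and, for $j\ne i$, $N_{ij}=N(Z(e-e_i-e_j),\zeta_i)$. Then

$$
\|N(z^\circ,\zeta_i)-N_i\|_2\le\frac{L's}{\gamma n},\qquad \|N_i-N_{ij}\|_2\le\frac{L's}{\gamma n},\qquad \|N_i\|_2\le\frac{L's}{\gamma\sqrt n}.
$$

Both $N_i$ and $N_{ij}$ integrate to zero over $\zeta_i$, and $N_{ij}$ does not depend on $\zeta_j$. Therefore, for $i\neq j$,

$$
\mathbb E\langle N_i,N_j\rangle=\mathbb E\langle N_i-N_{ij},\,N_j-N_{ji}\rangle\le\Big(\frac{L's}{\gamma n}\Big)^2 .
$$

Summing over all pairs, including the diagonal, gives $\|\sum_iN_i\|_2^2\le2(L's/\gamma)^2$. The claim follows because $1+\sqrt2\le3$. ∎

### A.3 Proofs of Section 5

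**Proof of Theorem 5.1.** Both mean maps are $q$-contractions and both sample maps are $\tilde L$-Lipschitz. So Assumption 4 holds with $L=\tilde L$.

For the lower-level problem, $s=\sqrt{m_0}$ and $\|\Phi(0)\|\le2D$. The formula for $\rho$ follows from (8) and $\|w_t-w^*\|\le\kappa\|w_t-\Phi(w_t)\|$.

For the linear system, $s=s_v$ by Lemma A.2, and $\|T(0)\|\le L_E$. Moreover,

$$
v_k-v(w)=(I-\partial_1\Phi(w)^\top)^{-1}\big(v_k-T(v_k)\big).
$$

By (8), this is a centered vector of $L^2$ norm at most $\kappa s_v/\sqrt k$, plus a vector of $L^2$ norm at most $b(k)$. ∎

The next lemma applies Section 4 to Algorithm 2. Let $N=(\hat T-T,\ \hat F-F)$ be its noise, so that $N(z^*,\zeta)=\xi(\zeta)$ for $z^*=(w^*,v^*)$. Let $\bar\xi_n=\frac1n\sum_i\xi(\zeta_i)$.

**Lemma A.3.** *Let Assumptions 1, 2 and 5 hold. Then Algorithm 2 satisfies Assumption 4 in a suitable norm, and $N(\cdot,\zeta)$ is $C$-Lipschitz for every $\zeta$. The residual $\mathbf r_n$ of $(z_n,g_n)$ satisfies*

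$$
\mathbf r_n=\bar\xi_n+O_2(\ell_n). \tag{15}
$$

*Proof.* Let $\omega=2\kappa(\mu_1+MR)$ and $|z|^2=\omega^2\|w\|^2+\|v\|^2$. Between two points $z$ and $z'$, the first component of $T$ changes by at most $q\|w-w'\|$. The second changes by at most $q\|v-v'\|+(\mu_1+MR)\|w-w'\|$. Hence

$$
|T(z)-T(z')|\le\Big(q+\frac1{2\kappa}\Big)|z-z'|=(1-\gamma)|z-z'| .
$$

The same calculation shows that $\hat T(\cdot,\zeta)$ is $(\tilde L+1)$-Lipschitz. By Assumption 5, the noise $\hat F-F$ changes by at most $M\|v-v'\|+2MR\|w-w'\|$. Lemma A.2 and the assumptions give

$$
\|\xi^1\|_2\le\sqrt{m_0},\qquad \|\xi^2\|_2\le s_v,\qquad \|\xi^3\|_2\le R\sqrt{m_2}. \tag{16}
$$

Also $|T(0)|\le2\omega D+L_E$. Since $\mathbf r_n=(z_n-T(z_n),\ g_n-F(z_n))$, the expansion (15) follows from (8) and (9). ∎

**Proof of Theorem 5.2.** *(i)* By Lemma A.1,

$$
\|g_n-\nabla f\|\le c\kappa\|r_{n,1}\|+\kappa L_\Phi\|r_{n,2}\|+\|r_{n,3}\|.
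$$

Take $L^2$ norms and use (15) and (16).

*(ii)* By the contraction principle, each residual $\mathbf r$ comes from exactly one triple $(w,v,g)$. Write $g=\Gamma(\mathbf r)$. By Lemma A.1, the triple is within $C\|\mathbf r\|$ of $(w^*,v^*,\nabla f)$. As $\partial_1\Phi$ is Lipschitz,

$$
w-w^*=(I-A)^{-1}r_1+O(\|\mathbf r\|^2).
$$

For small $\mathbf r$ we have $\Pi v=v$, because $\|v^*\|<R$. Then

$$
g=G(w)+\partial_2\Phi(w)^\top(I-\partial_1\Phi(w)^\top)^{-1}r_2+r_3=G(w)+W^\top r_2+r_3+O(\|\mathbf r\|^2).
$$

So $\Gamma$ is differentiable at zero, and $\Gamma'(0)\xi=\psi$. Let $\Delta(\mathbf r)=\Gamma(\mathbf r)-\nabla f-\Gamma'(0)\mathbf r$. It satisfies $\|\Delta(\mathbf r)\|\le C\|\mathbf r\|$ everywhere, and $\Delta(\mathbf r)=o(\|\mathbf r\|)$ at zero. By (15),

$$
g_n-\nabla f-\frac1n\sum_{i=1}^n\psi(\zeta_i)=\Delta(\mathbf r_n)+O_2(\ell_n).
$$

The sequence $n\|\bar\xi_n\|^2$ converges in law by the central limit theorem, and its means equal the mean of the limit. It is therefore uniformly integrable, and by (15) so is $n\|\mathbf r_n\|^2$. Hence $n\|\Delta(\mathbf r_n)\|^2$ is uniformly integrable and tends to zero in probability. This proves $\|\Delta(\mathbf r_n)\|_2=o(n^{-1/2})$.

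Under the additional hypotheses, $\|\Delta(\mathbf r)\|\le C'\min\{\|\mathbf r\|,\|\mathbf r\|^2\}$ for a problem-dependent $C'$. Considering which of $\|\bar\xi_n\|$ and $\|\mathbf r_n-\bar\xi_n\|$ is larger gives

$$
\min\{\|\mathbf r_n\|,\|\mathbf r_n\|^2\}\le4\|\bar\xi_n\|^2+2\|\mathbf r_n-\bar\xi_n\| .
$$

The vectors $\xi^2$ and $\xi^3$ are bounded, so $\xi$ has a finite fourth moment and $\mathbb E\|\bar\xi_n\|^4\le3\,\mathbb E\|\xi\|^4/n^2$. Thus $\|\Delta(\mathbf r_n)\|_2=O(\ell_n)$.

*(iii)* We may assume $\Sigma>0$. Let $h$ be bounded and centered, with coordinates that are linearly independent in $L^2(P)$. Under $P_\theta$, the mean Jacobians change by $O(\|\theta\|)$ uniformly in $w$, and the mean of $\hat\Phi(w^*,\zeta)$ changes by $O(\|\theta\|)$. For small $\theta$ the new mean map is therefore a contraction. The new solution pair satisfies $z_\theta=z^*+O(\|\theta\|)$, so the projection is inactive there.

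The residual of $(z_\theta,\nabla f_\theta)$ in the original problem is

$$
\mathbb E\big[(\theta^\top h)\,N(z_\theta,\zeta)\big]=\mathbb E[\xi h^\top]\theta+O(\|\theta\|^2).
$$

Applying $\Gamma$ gives $\nabla f_\theta=\nabla f+\mathbb E[\psi h^\top]\theta+o(\|\theta\|)$. Lemma B.1 then yields the lower bound

$$
\operatorname{tr}\big(\mathbb E[\psi h^\top]\,\mathbb E[hh^\top]^{-1}\,\mathbb E[h\psi^\top]\big).
$$

This is the sum of the squared $L^2$ norms of the projections of the coordinates of $\psi$ onto the span of the coordinates of $h$. Bounded centered functions are dense among the centered functions in $L^2(P)$. So $h$ can be chosen to make this sum exceed $\Sigma-\delta$. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 6.1.** The residual of $(z_n,g_n)$ in the empirical problem is

$$
\mathbf r_n-\frac1n\sum_{i=1}^nN(z_n,\zeta_i)=(\mathbf r_n-\bar\xi_n)-\frac1n\sum_{i=1}^n\big[N(z_n,\zeta_i)-N(z^*,\zeta_i)\big].
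$$

It is $O_2(\ell_n)$ by Lemma A.3 and Corollary 4.2.

On $\Omega_n$, the empirical problem satisfies Assumption 1 with $\nu_1=\nu_2=M$ and with the same $q,\mu_1,\mu_2,L_E,L_\Phi$. In particular it has the same radius $R$. Lemma A.1, applied to that problem, bounds $\|g_n-\nabla f_n\|$ by a constant times the norm of the residual above. ∎

**Proof of Theorem 6.2.** *Step 1: the problems.* Write $w=(x,y)\in\mathbb R^m\times\mathbb R$ and $\zeta=(Q,\beta)$. The matrix $Q$ is Haar distributed on the orthogonal group of $\mathbb R^m$. Independently of $Q$, the coordinates of $\sqrt m\,\beta$ are independent Bernoulli variables with means $\theta_1,\dots,\theta_m$. Consider, at $\lambda=0$,

$$
\hat\Phi(w,\lambda,\zeta)=\big(Q^\top\lambda,\ \tfrac12\beta^\top x\big),\qquad E(w,\lambda)=y .
$$

The Jacobians are constant, with $\|\partial_1\hat\Phi\|\le1/2$ and $\|\partial_2\hat\Phi\|=1$. Also $\mathbb EQ=0$ and $w^*=0$. All the assumptions hold with the stated constants, and $\Omega_n$ is sure. With $\bar\beta=\frac1n\sum_t\beta_t$,

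$$
\nabla f_n=\frac1{2n}\sum_{t=1}^nQ_t\bar\beta .
$$

We draw $\theta$ uniformly from $[0,1]^m$ and bound the average risk, which is enough. We reveal $\beta_t$ to the method when it reaches example $t$. Each query then gives at most one product with $Q_t$ or $Q_t^\top$.

*Step 2: the unobserved part of the matrices.* Let $V_t$ be the span of the vectors multiplied by $Q_t$ and of the answers to the products with $Q_t^\top$. Then $\dim V_t\le p$, and the answers determine $Q_t$ on $V_t$. Let $P_t$ be the orthogonal projector onto $V_t^\perp$.

A uniformly distributed isometry between two spaces, conditioned on the image or the preimage of one vector, is uniformly distributed between the two orthogonal complements. Apply this fact query by query, after conditioning on the method's random seed and on all the $\beta_t$. Given these and all the answers, the matrices $Q_t$ are independent. The restriction of $Q_t$ to $V_t^\perp$ is a uniform isometry onto $(Q_tV_t)^\perp$.

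Consequently the vectors $Q_tP_t\bar\beta$ are conditionally independent and centered, with norms $\|P_t\bar\beta\|$. The output $\tilde g$ and the vectors $Q_t(I-P_t)\bar\beta$ are determined by the conditioning. Therefore

$$
\mathbb E\|\tilde g-\nabla f_n\|^2\ge\frac1{4n^2}\sum_{t=1}^n\mathbb E\|P_t\bar\beta\|^2 . \tag{17}
$$

*Step 3: the method cannot anticipate $\bar\beta$.* Let $\mathcal F_t$ be generated by the seed and $\zeta_1,\dots,\zeta_t$. Because the method makes one pass, $P_t$ is $\mathcal F_t$-measurable. Moreover,

$$
\mathbb E[\bar\beta\mid\mathcal F_t,\theta]=\frac1n\sum_{i\le t}\beta_i+\Big(1-\frac tn\Big)\frac\theta{\sqrt m}.
$$

Let $C_t=\operatorname{Cov}(\theta\mid\mathcal F_t)$. By Jensen's inequality,

$$
\mathbb E\big[\|P_t\bar\beta\|^2\mid\mathcal F_t\big]\ge\Big(1-\frac tn\Big)^2\frac{\operatorname{tr}(P_tC_t)}m\ge\Big(1-\frac tn\Big)^2\frac{\operatorname{tr}C_t-p\|C_t\|}m .
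$$

Given $\mathcal F_t$, the coordinates of $\theta$ are independent Beta variables whose two parameters sum to $t+2$. Each posterior variance is at most $1/(4(t+3))$ and has expectation $1/(6(t+2))$. Since $p\le m/3$, for $t\le n/2$ we obtain

$$
\mathbb E\|P_t\bar\beta\|^2\ge\frac14\Big(\frac1{6(t+2)}-\frac1{12(t+2)}\Big)=\frac1{48(t+2)} .
$$

Insert this in (17) and use $\sum_{1\le t\le n/2}(t+2)^{-1}\ge\log(n/6)$. ∎

## B Standard Lemma

The following is the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), specialized to squared loss and to the families used above. These families are differentiable in quadratic mean at zero, with score $h$. Randomized estimators are covered because averaging over the random seed does not increase the squared risk.

**Lemma B.1.** *Let $h$ be bounded and centered under $P$, with $\mathcal I=\mathbb E[hh^\top]$ invertible. Let $P_\theta=(1+\theta^\top h)P$ for $\theta$ near zero, and let $g(\theta)$ be differentiable at zero. Every sequence of estimators $\tilde g_n$ based on $n$ independent samples from $P_\theta$ satisfies*

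$$
\sup_{K>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta\|\le K/\sqrt n}n\,\mathbb E_\theta\|\tilde g_n-g(\theta)\|^2\ \ge\ \operatorname{tr}\big(g'(0)\,\mathcal I^{-1}g'(0)^\top\big).
$$
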